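\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\spn}{\mathsf{sp}}
\newcommand{\Reg}{\mathsf{Regret}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Minimax-Optimal Reinforcement Learning for Linearly-Parameterized MDPs from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
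When the transition kernel of a Markov decision process (MDP) is linear in $K$ known features, a number of samples proportional to $K$ is known to suffice, provided that the learner has a generative model and a set of anchor state-action pairs. We show that neither is needed. Our learner follows one trajectory of an average-reward MDP, with no resets and no assumption of mixing, coverage or communication. Once the number of steps $T$ exceeds a polynomial burn-in, its regret is $\widetilde O(\sqrt{K\,\spn(h^\star)\,T})$, where $\spn(h^\star)$ is the span of the optimal bias function. The bound is independent of the number of states, is logarithmic in the number of actions, and requires no knowledge of the span. It matches the minimax lower bound up to logarithmic factors, and improves on the earlier rate $\widetilde O(\spn(h^\star)\sqrt{K^3T})$. The proof shows how to obtain confidence intervals of fixed-design width from data that are adaptive and Markovian and cannot be collected again. The result is statistical: our algorithm is not computationally efficient.
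\end{abstract}

\section{Introduction}

The purpose of features in reinforcement learning (RL) is to make a large Markov decision process (MDP) behave like a small one. If the transition kernel is linear in $K$ features, one hopes that the problem is as easy as a tabular MDP with $K$ state-action pairs. What is known about this depends on how the data are obtained.
\begin{itemize}
\item \emph{With a generative model.} Wang, Yan and Fan \cite{WYF21}, following \cite{YW19}, found an $\varepsilon$-optimal policy of a $\gamma$-discounted MDP from $\widetilde O(K(1-\gamma)^{-3}\varepsilon^{-2})$ samples. This is the tabular rate. Their learner samples at will from $K$ known \emph{anchor} pairs, whose features contain all other features in their convex hull.
\item \emph{From a single trajectory.} Here the learner acts only in the state where it currently is, and is judged by its regret against the optimal long-run average reward. The tabular minimax regret is of order $\sqrt{|\cS||\cA|\,\spn(h^\star)T}$ \cite{JOA10,ZJ19,BZ24,ZZC26}. For linear transitions, the best published bound we know is $\widetilde O(\spn(h^\star)\sqrt{K^3T})$ \cite{WJLJ21,HT25}, even with two actions.
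\end{itemize}
Part of this gap comes from adaptivity. Confidence intervals for linear regression on adaptively chosen covariates must, in the worst case, be $\sqrt K$ times wider than for a fixed design \cite{Lat23}. An analysis built on such intervals therefore stops at regret $K\sqrt T$, which corresponds to $K^2$ samples. The usual remedy is to draw fresh independent data. On a single trajectory this may be impossible, since the system may never return to the states where the data are needed. This raises the following question.
\begin{quote}
\emph{Can a learner with no anchors, no simulator and no resets achieve the tabular rate, with $K$ in place of $|\cS||\cA|$?}
\end{quote}

\paragraph{Our contributions.} We show that it can, after a polynomial burn-in.
\begin{itemize}
\item We give an algorithm with regret
\[
\widetilde O\big(\sqrt{K\,\spn(h^\star)\,T}\big),
\]
where $\widetilde O$ hides logarithms of $T$, $|\cA|$ and the inverse failure probability. This is minimax optimal in $K$, $\spn(h^\star)$ and $T$ simultaneously. The span need not be known, and $\spn(h^\star)T$ can be replaced by the cumulative variance of $h^\star$ along the trajectory.
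\item We develop two tools for the proof. The first is a sequence of held-out data sets, each of which corrects the previous one, arranged so that the last one is never disclosed. The second is a bound on how much the state of a rank-$K$ Markov chain can remember about its own noise.
\end{itemize}
As a special case, the sample complexity of \cite{WYF21} is attained at small $\varepsilon$, for the value at the initial distribution, from ordinary trajectories and without anchors.

\section{Problem formulation}

For a positive semidefinite matrix $M$ we write $\|z\|_M=\sqrt{z^\top Mz}$. For a function $f$ we write $\spn(f)=\max f-\min f$.

\paragraph{Average-reward MDPs.}
An MDP consists of a finite but arbitrarily large state space $\cS$, a finite action space $\cA$, an unknown transition kernel $P$, and a reward function $r:\cS\times\cA\to[0,1]$. As in \cite{WYF21}, the reward is known and need not be linear. For $x=(s,a)$ let $Pf(x)=\sum_{s'}P(s'|x)f(s')$.

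\begin{definition}[Linear transition model \cite{YW19,JYWJ20}]\label{def:lin}
There are a known map $\phi:\cS\times\cA\to\R^K$ and an unknown map $\psi:\cS\to\R^K$ such that $P(s'|x)=\phi(x)^\top\psi(s')$. Thus
\[
Pf(x)=\phi(x)^\top\theta(f),\qquad \theta(f)\coloneqq\sum_{s'}\psi(s')f(s').
\]
We use the standard normalization $\|\phi(x)\|_2\le1$ and $\|\theta(f)\|_2\le\sqrt K\|f\|_\infty$.
\end{definition}

Our only other assumption is the one made in \cite{WJLJ21}.

\begin{assumption}[Optimality equation]\label{ass:bell}
There are $\rho^\star\in[0,1]$ and $h^\star:\cS\to\R$ such that
$\rho^\star+h^\star(s)=\max_a\{r(s,a)+Ph^\star(s,a)\}$ for all $s$. We normalize $\min h^\star=0$.
\end{assumption}

The number $\rho^\star$ is the optimal average reward. The assumption holds in every weakly communicating MDP. It allows transient states and irreversible decisions.

\begin{example}[Tabular MDPs]\label{ex:tab}
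Every weakly communicating MDP is covered, with $K=|\cS||\cA|$ and the standard basis vectors as features.
\end{example}

\begin{example}[Discounted MDPs]\label{ex:disc}
Take a $\gamma$-discounted MDP obeying Definition~\ref{def:lin}. Suppose that at each step, with probability $1-\gamma$, the next state is drawn from an initial distribution $\mu$ instead. The resulting kernel $\gamma P+(1-\gamma)\mu$ is linear in the $K+1$ features $(\gamma\phi,1-\gamma)$. The optimality equation is solved by $\rho^\star=(1-\gamma)V^\star(\mu)$ and $h^\star=V^\star-\min V^\star$, where $V^\star$ is the optimal discounted value. Hence $\spn(h^\star)\le(1-\gamma)^{-1}$.
\end{example}

\paragraph{Protocol and regret.}
The initial state $s_1$ is arbitrary. At step $t$ the learner picks $a_t$ and observes $s_{t+1}\sim P(\cdot|x_t)$, where $x_t=(s_t,a_t)$. Put $\phi_t=\phi(x_t)$ and $r_t=r(x_t)$, and let $\Var_t(f)$ be the variance of $f$ under $P(\cdot|x_t)$. Define
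\[
\Reg(T)\coloneqq\sum_{t=1}^T(\rho^\star-r_t),\qquad \mathsf V_T\coloneqq\sum_{t=1}^T\Var_t(h^\star).
\]

\section{RL from a single trajectory}

\subsection{The algorithm}

The inputs are $T$, a confidence level $\delta\in(0,1)$, and a number $B\ge1$, which may greatly overestimate $\spn(h^\star)$. Let $\iota=\log(T/\delta)$ and $L=\log(16T^2|\cA|/\delta)$. With $C_0$ a large universal constant, set
\begin{gather*}
n=\lceil T^{1/4}\rceil,\quad \tau=T^{-1/3},\quad \zeta=T^{0.48},\quad J=\lceil\log_2T\rceil,\quad E=\lceil6K\iota\rceil,\\
\beta=10\sqrt L,\qquad \beta_0=C_0EB\sqrt T,\qquad \beta_1=4J\beta .
\end{gather*}
The candidate solutions of the optimality equation are
\[
h_{\theta,\rho}(s)\coloneqq\max_a\{r(s,a)+\phi(s,a)^\top\theta\}-\rho ,
\]
where $(\theta,\rho)$ ranges over $\cF\coloneqq\{(\theta,\rho):\|\theta\|_2\le B\sqrt K,\ \rho\in[0,1],\ 0\le h_{\theta,\rho}\le B\}$. If $B\ge\spn(h^\star)$, then $(\theta^\star,\rho^\star)\in\cF$ and $h^\star=h_{\theta^\star,\rho^\star}$, where $\theta^\star=\theta(h^\star)$.

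\paragraph{Blocks, folds and epochs.}
Time is cut into blocks of $n$ steps. Each block receives an independent uniform label in $\{0,\dots,J\}$, and the blocks with label $j$ form \emph{fold} $j$. Fold $0$ is used freely and the other folds are held out. Consecutive blocks are grouped into epochs. Epoch $\ell$ starts at step $t_\ell$ and uses one pair $(\theta_\ell,\rho_\ell)\in\cF$, with $h_\ell=h_{\theta_\ell,\rho_\ell}$. Let $\cT_{\ell,j}$ be the set of its steps in fold $j$, and let $\cT_{<\ell,j}=\bigcup_{k<\ell}\cT_{k,j}$.

\paragraph{Weighted least squares.}
Let $M_1=I/K$. For a step $t$ of epoch $\ell$, define
\[
w_t=\|\phi_t\|_{M_\ell^{-1}},\qquad \omega_t=\min\{w_t,\tau\},\qquad g_t=\frac{\omega_t}{w_t^2}\,\phi_t,\qquad y_t=h_\ell(s_{t+1})-\phi_t^\top\theta_\ell .
\]
(No feature vector is zero, because the rows of $P$ sum to one.) Each fold has its own design matrix and its own estimate of $\theta(f)$:
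\[
M_{\ell,j}=M_1+\sum_{t\in\cT_{<\ell,j}}g_t\phi_t^\top,\qquad
\widehat\theta_{\ell,j}(f)=M_{\ell,j}^{-1}\sum_{t\in\cT_{<\ell,j}}g_tf(s_{t+1}),\qquad M_\ell\coloneqq M_{\ell,0}.
\]
Fold $0$ also supplies a standard error $\sigma_\ell$:
\[
\Gamma_k=\zeta^2M_k+\sum_{t\in\cT_{k,0}}y_t^2g_tg_t^\top,\qquad N_\ell=\sum_{k<\ell}\Gamma_k,\qquad \sigma_\ell(z)=\|M_\ell^{-1}z\|_{N_\ell}.
\]
Accuracy will be required on the test set $\cZ_\ell=\{\phi(s_{t+1},a):t\in\cT_{<\ell,0},\,a\in\cA\}$.

\paragraph{Corrections.}
For sequences $u=(u_1,u_2,\dots)$ with one entry in $\R^K$ per finished epoch, let $\langle u,u'\rangle=\sum_ku_k^\top\Gamma_ku'_k$ and $\|u\|^2=\langle u,u\rangle$. Sequences are padded with zeros as new epochs finish. For $z\in\cZ_\ell$, let $q_{\ell,z}$ be the sequence whose $k$-th entry is $M_\ell^{-1}z/\sigma_\ell(z)$ for $k<\ell$ and zero otherwise. Then $\|q_{\ell,z}\|=1$. The algorithm keeps sequences $u^0,\dots,u^{J-1}$. The role of $u^j$ is to explain the visible disagreement between folds $j$ and $j+1$.

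\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Optimistic planning with a sequence of holdouts
\smallskip\hrule\smallskip
\noindent Set $\rho_0=1$ and $u^0=\dots=u^{J-1}=0$. For $\ell=1,2,\dots$, until step $T$:
\begin{enumerate}
\item \emph{Coarse set.} Let
$\cF_\ell=\{(\theta,\rho)\in\cF:\ \rho\le\rho_{\ell-1},\ \|\theta-\widehat\theta_{\ell,0}(h_{\theta,\rho})\|_{M_\ell}\le\beta_0\}$.
Let $h^{\sf ref}_\ell=h_{\theta,\rho}$ for some $(\theta,\rho)\in\cF_\ell$.
\item \emph{Correction.} For each $j=0,\dots,J-1$: while some $z\in\cZ_\ell$ has $|D_j(z)|>2\beta$, where
\[
D_j(z)=\frac{z^\top\big(\widehat\theta_{\ell,j+1}(h^{\sf ref}_\ell)-\widehat\theta_{\ell,j}(h^{\sf ref}_\ell)\big)}{\sigma_\ell(z)}-\langle q_{\ell,z},u^j\rangle,
\]
update $u^j\leftarrow u^j+\beta\,\mathrm{sign}(D_j(z))\,q_{\ell,z}$. Then set $c_\ell=M_\ell^{-1}\sum_j\sum_{k<\ell}\Gamma_ku^j_k$.
\item \emph{Planning.} Let $(\theta_\ell,\rho_\ell)$ maximize $\rho$ over the pairs $(\theta,\rho)\in\cF_\ell$ with
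\begin{equation}\label{eq:plan}
\big|z^\top\big(\theta-\widehat\theta_{\ell,0}(h_{\theta,\rho})-c_\ell\big)\big|\le\beta_1\sigma_\ell(z)\qquad\text{for all }z\in\cZ_\ell .
\end{equation}
\item \emph{Execution.} Play $\pi_\ell(s)=\arg\max_a\{r(s,a)+\phi(s,a)^\top\theta_\ell\}$, block after block, until $\sum_{t\in\cT_{\ell,0}}\omega_t\ge1$ at the end of a block.
\end{enumerate}
\hrule\medskip

All choices and ties are resolved by fixed rules. If the set in step 1 or step 3 is empty, the pair $(0,0)\in\cF$ is used. Appendix~\ref{app:not} checks that the loop in step 2 terminates.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are universal constants $C_1,C_2$ with the following property. Suppose that Definition~\ref{def:lin} and Assumption~\ref{ass:bell} hold, and that
\begin{equation}\label{eq:burn}
B\ge\max\{1,\spn(h^\star)\},\qquad T\ge(KBL)^{C_1}.
\end{equation}
Then, with probability at least $1-\delta$, Algorithm 1 achieves
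\[
\Reg(T)\le C_2\sqrt{K\,\min\{\mathsf V_T,\ \spn(h^\star)\,T\}\;L\,\iota^5}+T^{0.49}.
\]
\end{theorem}

We point out three consequences.
\begin{itemize}
\item \emph{Minimax optimality.} Let $|\cS|,|\cA|\ge10$, $D\ge20\log_{|\cA|}|\cS|$ and $T\ge D|\cS||\cA|$. By \cite[Theorem 5]{JOA10}, every algorithm has expected regret at least $0.015\sqrt{D|\cS||\cA|T}$ on some MDP of diameter $D$. Only the transitions are unknown in that construction, and $\spn(h^\star)\le D$ \cite{BT09}. By Example~\ref{ex:tab}, the rate $\sqrt{K\spn(h^\star)T}$ cannot be improved beyond logarithmic factors.
\item \emph{No prior knowledge of the span.} The input $B$ enters only \eqref{eq:burn}. With $B=T^{1/(2C_1)}$, the bound holds whenever $T\ge\max\{KL,\spn(h^\star)\}^{2C_1}$.
\item \emph{Large spaces.} Neither the bound nor the burn-in involves $|\cS|$, a diameter, a mixing time or a smallest eigenvalue. The number of actions enters the bound as $\sqrt{\log|\cA|}$.
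\end{itemize}

\begin{corollary}\label{cor:disc}
In Example~\ref{ex:disc}, run Algorithm 1 with $B=(1-\gamma)^{-1}$ and $\delta=1/T$. Let $\widehat\pi$ be the policy in use at a uniformly random step. If $T\ge((K+1)BL)^{C_1}$, then for a universal constant $C$,
\[
\Ex\big[V^\star(\mu)-V^{\widehat\pi}(\mu)\big]\le C\sqrt{\frac{KL\iota^5}{(1-\gamma)^3T}} .
\]
\end{corollary}

\paragraph{Comparison with \cite{WYF21}.}
Corollary~\ref{cor:disc} gives the sample complexity $\widetilde O(K(1-\gamma)^{-3}\varepsilon^{-2})$ of \cite[Theorem 1]{WYF21} without anchors or a generative model. It needs a smaller $\varepsilon$, because of the burn-in. It also measures the error at $\mu$ and not at every state, which is unavoidable when some states cannot be reached. Under the same sampling protocol, the efficient algorithm of \cite{MNV25} uses a number of samples cubic in $K$.

\paragraph{Comparison with \cite{WJLJ21,HT25}.}
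These works obtain regret $\widetilde O(\spn(h^\star)\sqrt{K^3T})$ when the span is known. Theorem~\ref{thm:main} gains a factor $K\sqrt{\spn(h^\star)}$ up to logarithms, one of which is $\log|\cA|$. On the other hand, their bounds hold for every $T$, and the algorithm of \cite{HT25} runs in polynomial time.

\section{A glimpse of the proof}

We want the regression error in a test direction to be of the order of its standard error. This can fail when later covariates depend on earlier noise. Such dependence has two sources, and the dependence on the span needs a separate idea.
\begin{itemize}
\item \emph{The learner remembers the noise.} The algorithm reads fold $j\ge1$ only through the updates of $u^{j-1}$ and $u^j$. If these number $m_{j-1}$ and $m_j$, then about $(m_{j-1}+m_j)L$ bits of fold $j$ are disclosed. Conversely, each update of $u^j$ certifies about $\beta^2$ bits of overfitting in folds $j$ and $j+1$. Together these facts give $8m_j\le m_{j-1}+m_{j+1}+2$. The counts therefore decay geometrically, and the last one is zero. So fold $J$ behaves like fresh data, and yet the corrected estimate agrees with it. Bounding overfitting by description length, and consulting a holdout only upon disagreement, are ideas from adaptive data analysis \cite{DFH15,BH15}. The mistake-driven update is in the spirit of \cite{HR10}. What we add is the sequence of holdouts and the recursion.
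\item \emph{The state remembers the noise.} A held-out block is part of the trajectory, so its last state affects the whole future. A large MDP could store the accumulated noise in that state. We show that a rank-$K$ MDP cannot. The noise of $n$ steps may have size $\sqrt n$, but the part predictable from the last state has size $O((Kn)^{1/3})$ (Lemma~\ref{lem:forget}). The remaining parts are independent given the endpoints of the blocks. This resembles memory lower bounds for the coin problem \cite{BGW20,BGZ21}, where the exponent $1/3$ also appears.
\item \emph{The variance is unknown.} We weight each sample by its inverse width, as in \cite{HZZG22}; this is an online form of the $\ell_1$ Lewis weights \cite{CP15}. With these weights the standard errors sum to about $\sqrt{K\mathsf V_T}$, and no variance function has to be learned. As in \cite{AOM17,HZZG23}, only the noise of the fixed function $h^\star$ needs a sharp bound.
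\end{itemize}

\section{Additional related literature}

With a generative model but no anchors, \cite{Kit23} obtained $\widetilde O(K^2(1-\gamma)^{-3}\varepsilon^{-2})$ samples for small $\varepsilon$. This matches a lower bound of \cite{WGKS22} whose instances have exponentially many actions. For episodic linear MDPs, the regret scales as $K^{3/2}$ in \cite{JYWJ20} and as $K$ in \cite{ZLKB20,HZZG23,AJZ23}. Recent work in the episodic setting treats variance-aware guarantees \cite{ZDH26} and efficient learning under linear Bellman completeness \cite{Fan26}.

For linear bandits with finitely many actions, regret $\widetilde O(\sqrt{KT})$ goes back to \cite{Aue02,CLRS11}. Their independence argument needs contexts that do not react to the learner or to the noise, whereas the states of an MDP react to both. Our planning step follows the global optimism of \cite{ZLKB20,WJLJ21}, and our epochs follow the determinant-doubling rule of \cite{APS11}.

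\section{Discussion}

For large $T$, an MDP with $K$ linear features has the same minimax regret on a single trajectory as a tabular MDP with $K$ state-action pairs, up to logarithmic factors. The result has limitations, which suggest the following directions.
\begin{itemize}
\item \emph{Burn-in.} The exponent $C_1$ is large and we have not optimized it. In tabular MDPs the large burn-in of \cite{BZ24} was later reduced by \cite{ZZC26}. We do not know the minimax regret of the linear model for small $T$.
\item \emph{Computation.} Steps 1 and 3 are nonconvex problems and use the features of all states. Attaining the same rate in polynomial time remains open.
\item \emph{Misspecification.} We assume exact linearity. It would be useful to allow approximately linear kernels, as \cite{WYF21} does.
\end{itemize}

\appendix

\section{Notation and basic facts}\label{app:not}

The letter $C$ denotes universal constants. We write $O^*(Y)$ for a quantity of absolute value at most $(KBL)^cY$, with $c$ universal. Finitely many such exponents occur. Taking $C_1$ large, we may assume that every hidden factor is at most $T^{0.001}$, that $K,E,J\le T$, and that $n\tau\le1$. We assume that $n$ divides $T$; an incomplete last block adds at most $n$ to the regret.

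Let $\ell(t)$ be the epoch of step $t$. Call the step \emph{light} if $w_t\le\tau$ and \emph{heavy} otherwise. Put $\mathcal H=\{h_{\theta,\rho}:(\theta,\rho)\in\cF\}$ and
\[
\xi_t(f)=f(s_{t+1})-Pf(x_t),\qquad Z_{\ell,j}(f)=\sum_{t\in\cT_{<\ell,j}}g_t\xi_t(f),\qquad e_\ell=\theta_\ell-\theta(h_\ell).
\]
For $h\in\mathcal H$, the definitions give
\begin{equation}\label{eq:ls}
\widehat\theta_{\ell,j}(h)-\theta(h)=M_{\ell,j}^{-1}\big(Z_{\ell,j}(h)-M_1\theta(h)\big),\qquad \|M_1\theta(h)\|_{M_\ell^{-1}}\le\|\theta(h)\|_{M_1}\le B .
\end{equation}
Since $\pi_\ell$ is greedy, every step $t$ of epoch $\ell$ satisfies
\begin{equation}\label{eq:greedy}
\rho_\ell-r_t=\phi_t^\top e_\ell+Ph_\ell(x_t)-h_\ell(s_t),\qquad y_t=\xi_t(h_\ell)-\phi_t^\top e_\ell .
\end{equation}
In particular $|\phi_t^\top e_\ell|\le2B$ and $|y_t|\le2B$.

\paragraph{Design matrices.}
For $t$ in epoch $\ell$ we have $\|g_t\|_{M_\ell^{-1}}\le1$, $g_t\phi_t^\top\succeq0$ and $\tr(M_\ell^{-1}g_t\phi_t^\top)=\omega_t$. The stopping rule and $n\tau\le1$ give
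\begin{equation}\label{eq:design}
\sum_{t\in\cT_{\ell,0}}\omega_t\le2,\qquad M_\ell\preceq M_{\ell+1}\preceq3M_\ell ,
\end{equation}
and $\det M_{\ell+1}\ge2\det M_\ell$ for every epoch but the last. Since $\|g_t\phi_t^\top\|\le\|M_\ell\|^{1/2}$, the quantity $\|M_\ell\|^{1/2}$ grows by at most half the length of each epoch. Hence $\|M_\ell\|\le T^2$, and there are at most $1+K\log_2(KT^2)\le E$ epochs.

\paragraph{Termination of step 2.}
The set $\cZ_1$ is empty, so let $\ell\ge2$. Let $p$ be the sequence whose entries for $k<\ell$ all equal $N_\ell^{-1}M_\ell(\widehat\theta_{\ell,j+1}(h_\ell^{\sf ref})-\widehat\theta_{\ell,j}(h_\ell^{\sf ref}))$. Then $D_j(z)=\langle q_{\ell,z},p-u^j\rangle$. Each update therefore lowers $\|p-u^j\|^2$ by at least $3\beta^2$.

\paragraph{Block noise.}
Let $\cB_{k,j}$ be the set of blocks of epoch $k$ in fold $j$, and $\cB_{<\ell,j}=\bigcup_{k<\ell}\cB_{k,j}$. A block with steps $t,\dots,t+n-1$ has \emph{endpoints} $s_t$ and $s_{t+n}$; its other states form its \emph{interior}. Let $\mathcal P_i$ be the history up to the first state of block $i$, not including the label of block $i$. Let $\Ex_i$ denote expectation given $\mathcal P_i$ and the last state of block $i$. Define
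\[
\Xi_i=\sum_{t\in i}g_t\xi_t(h^\star),\qquad \bar\Xi_i=\Ex_i\Xi_i,\qquad \Xi_i^\circ=\Xi_i-\bar\Xi_i,\qquad Y_i=\Xi_i^\circ\Xi_i^{\circ\top}+\Ex_i\big[\Xi_i^\circ\Xi_i^{\circ\top}\big],
\]
and the linear functionals $X_j(u)=\sum_k\sum_{i\in\cB_{k,j}}u_k^\top\Xi_i^\circ$.

\paragraph{Widths and violations.}
Define
\[
b_t=\min\{2B,\,2\beta_1\sigma_{\ell(t)}(\phi_t)\},\qquad
v_\ell(s)=\min\Big\{2B,\ \max_a\big(|\phi(s,a)^\top e_\ell|-2\beta_1\sigma_\ell(\phi(s,a))\big)_+\Big\}.
\]

\paragraph{Freedman's inequality.}
We use \cite{Fre75} in the following standard form, obtained by a union bound over dyadic values of the variance. Let $D_1,D_2,\dots$ be at most $T$ martingale differences with $|D_i|\le b$ and conditional variances $\varsigma_i^2$. With probability at least $1-\delta'$, for all $m$,
\begin{equation}\label{eq:freed}
\Big|\sum_{i\le m}D_i\Big|\le C\sqrt{\log(T/\delta')\sum_{i\le m}\varsigma_i^2}+Cb\log(T/\delta').
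\end{equation}

\section{Analysis of the algorithm (Proof of Theorem~\ref{thm:main})}

We state five lemmas, derive the theorem from them, and then prove them.

\begin{lemma}\label{lem:forget}
Let $s_0,\dots,s_n$ be generated from a fixed $s_0$ by a deterministic stationary policy, in an MDP obeying Definition~\ref{def:lin}. Let $D_1,\dots,D_n$ be martingale differences for the filtration of this chain, with $|D_t|\le b$. Then
\[
\Big\|\,\Ex\Big[\sum_{t=1}^nD_t\,\Big|\,s_n\Big]\Big\|_{L^2}\le81\,b\,(Kn)^{1/3}.
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, the following hold for all epochs $k,\ell$, all folds $j$, all time intervals $I$, and all $f\in\mathcal H\cup(\mathcal H-h^\star)$.
\begin{itemize}
\item[(a)] $\|Z_{\ell,j}(f)\|_{M_\ell^{-1}}\le CE\big(\sum_{t<t_\ell}\Var_t(f)\big)^{1/2}+CE^2B$.
\item[(b)] $\sum_{t\in I}\Var_t(f)\le4\,\spn(f)\sum_{t\in I}(Pf(x_t)-f(s_t))_++O^*(1)$.
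\item[(c)] $\sum_{t\le T}\omega_t=O^*(1)$, so there are $O^*(T^{1/3})$ heavy steps. Also $\sum_{t\le T}b_t\le2(J+1)\sum_{t\text{ in fold }0}b_t+O^*(n)$.
\item[(d)] $\|M_\ell^{-1/2}M_{\ell,j}M_\ell^{-1/2}-I\|=O^*(T^{-1/24})$.
\item[(e)] $\|\sum_{i\in\cB_{<\ell,j}}\bar\Xi_i\|_{M_\ell^{-1}}=O^*(T^{11/24})$.
\item[(f)] $\sum_{i\in\cB_{k,j}}Y_i\preceq4\sum_{t\in\cT_{k,0}}y_t^2g_tg_t^\top+\big(4\sum_{t\in\cT_{k,0}}\Var_t(h_k-h^\star)+T^{0.9}\big)M_k$.
\item[(g)] If $v_\ell(s_{t+1})=0$ for all $t\in\cT_{<\ell,0}$, then $\sum_{t\in\cT_{<\ell,0}}Pv_\ell(x_t)=O^*(1)$.
\item[(h)] Inequality \eqref{eq:freed} holds with $\delta'=\delta/T$ for the four sequences $\xi_t(h^\star)$, $\xi_t(h_{\ell(t)})$, $\xi_t(v_{\ell(t)})$, and $y_t^2$ minus its conditional mean.
\end{itemize}
\end{lemma}

For $C_0$ large, part (a) and \eqref{eq:ls} imply
\begin{equation}\label{eq:crude}
\|\widehat\theta_{\ell,0}(h)-\theta(h)\|_{M_\ell}\le\beta_0\qquad\text{for all }h\in\mathcal H\text{ and all }\ell .
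\end{equation}
Call an epoch \emph{good} if $(\theta^\star,\rho^\star)$ is feasible in its planning step.

\begin{lemma}\label{lem:coarse}
On the event of Lemma~\ref{lem:conc}, suppose that all epochs before $\ell$ are good. Then each of
\[
\sum_{t<t_\ell}|\phi_t^\top e_{\ell(t)}|,\qquad \sum_{t<t_\ell}\Var_t(h_{\ell(t)}-h^\star),\qquad \sup_{(\theta,\rho)\in\cF_\ell}\sum_{t<t_\ell}\Var_t(h_{\theta,\rho}-h^\star)
\]
is $O^*(\sqrt T)$. If all epochs are good, the first two bounds hold for the sums over all $t\le T$.
\end{lemma}

\begin{lemma}\label{lem:hold}
With probability at least $1-\delta/2$, the following holds for every epoch $\ell$. Let $m_j$ be the total number of updates of $u^j$ in epochs $1,\dots,\ell$, and let $m_J=0$. For every $1\le j\le J$, every $m\ge0$, and every sum $u$ of $m$ terms of the form $\pm\beta q_{k,z}$ with $k\le\ell$ and $z\in\cZ_k$,
\begin{equation}\label{eq:hold}
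X_j(u)\le\frac1{16}\sum_k\sum_{i\in\cB_{k,j}}u_k^\top Y_iu_k+8L(m_{j-1}+m_j+m+1).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sharp}
On the events of Lemmas~\ref{lem:conc} and~\ref{lem:hold}, suppose that all epochs before $\ell$ are good. Then for all $z\in\cZ_\ell$ and all $h=h_{\theta,\rho}$ with $(\theta,\rho)\in\cF_\ell$,
\[
\big|z^\top\big(\widehat\theta_{\ell,0}(h)+c_\ell-\theta(h)\big)\big|\le\beta_1\sigma_\ell(z).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:hold}.

\paragraph{Every epoch is good.}
Suppose that the epochs before $\ell$ are good. Then $\rho^\star\le\rho_{\ell-1}$, so \eqref{eq:crude} gives $(\theta^\star,\rho^\star)\in\cF_\ell$. Lemma~\ref{lem:sharp} with $h=h^\star$ shows that this pair satisfies \eqref{eq:plan}. By induction every epoch is good, and $\rho_\ell\ge\rho^\star$ for all $\ell$.

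Now sum \eqref{eq:greedy} over $t$. The terms $h_\ell(s_{t+1})-h_\ell(s_t)$ telescope within each epoch, and $|\phi_t^\top e_{\ell(t)}|\le b_t+v_{\ell(t)}(s_t)$. Therefore
\begin{equation}\label{eq:decomp}
\Reg(T)\le\sum_tb_t+\sum_tv_{\ell(t)}(s_t)+\Big|\sum_t\xi_t(h_{\ell(t)})\Big|+EB .
\end{equation}
Lemma~\ref{lem:coarse} gives $\sum_t\Var_t(h_{\ell(t)})\le2\mathsf V_T+O^*(\sqrt T)$. By (h), the third term in \eqref{eq:decomp} is thus at most $C\sqrt{\iota\mathsf V_T}+O^*(T^{1/4})$. The conditional mean of $y_t^2$ is $\Var_t(h_{\ell(t)})+(\phi_t^\top e_{\ell(t)})^2$, so Lemma~\ref{lem:coarse} and (h) also give
\begin{equation}\label{eq:ysum}
\sum_ty_t^2\le2\mathsf V_T+O^*(\sqrt T).
\end{equation}

\paragraph{Bounding the violations.}
Combining \eqref{eq:plan} with Lemma~\ref{lem:sharp} for $h=h_\ell$ yields $|z^\top e_\ell|\le2\beta_1\sigma_\ell(z)$ on $\cZ_\ell$. So $v_\ell(s_{t+1})=0$ for all $t\in\cT_{<\ell,0}$, and (g) applies. From the identity
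\[
M_\ell\theta(v_\ell)=M_1\theta(v_\ell)+\sum_{t\in\cT_{<\ell,0}}g_t\,Pv_\ell(x_t)
\]
we get $\|\theta(v_\ell)\|_{M_\ell}\le2B+\sum_{t\in\cT_{<\ell,0}}Pv_\ell(x_t)=O^*(1)$. Hence $Pv_\ell(x_t)=O^*(\omega_t)$ at the light steps of epoch $\ell$. At heavy steps $Pv_\ell(x_t)\le2B$. By (c), $\sum_tPv_{\ell(t)}(x_t)=O^*(T^{1/3})$.

Since $\Var_t(v_\ell)\le2B\,Pv_\ell(x_t)$, part (h) gives the same bound for $\sum_tv_{\ell(t)}(s_{t+1})$. Shifting the index costs at most $2B$ per epoch. Thus $\sum_tv_{\ell(t)}(s_t)=O^*(T^{1/3})$.

\paragraph{Bounding the widths.}
Let $\mathcal L$ be the set of light steps in fold $0$. For these steps $w_t=\omega_t$ and $\phi_t\phi_t^\top/w_t=g_t\phi_t^\top$. By \eqref{eq:design},
$M_\ell^{-1}(M_{\ell+1}-M_\ell)M_\ell^{-1}\preceq3(M_\ell^{-1}-M_{\ell+1}^{-1})$. It follows that
\[
\sum_{t\in\mathcal L}\frac{\sigma_{\ell(t)}(\phi_t)^2}{w_t}
\le3\sum_\ell\tr\big(N_\ell(M_\ell^{-1}-M_{\ell+1}^{-1})\big)
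\le3\sum_k\tr(\Gamma_kM_k^{-1})
\le3EK\zeta^2+3\sum_ty_t^2 .
\]
The middle inequality uses $N_\ell=\sum_{k<\ell}\Gamma_k$ and telescopes over $\ell>k$. Also $\sum_{t\in\mathcal L}w_t\le2E$. Cauchy--Schwarz and \eqref{eq:ysum} now give
\[
\sum_{t\in\mathcal L}\sigma_{\ell(t)}(\phi_t)\le\sqrt{12E\,\mathsf V_T}+O^*(T^{0.48}).
\]
Using (c) for the heavy steps and the other folds, $\sum_tb_t\le CJ\beta_1\sqrt{E\,\mathsf V_T}+O^*(T^{0.48})$.

\paragraph{Conclusion.}
We have $J\beta_1\sqrt E\le C\sqrt{KL\iota^5}$, so \eqref{eq:decomp} becomes
\[
\Reg(T)\le C\sqrt{K\,\mathsf V_T\,L\,\iota^5}+O^*(T^{0.48}).
\]
Assumption~\ref{ass:bell} gives $Ph^\star(x_t)-h^\star(s_t)\le1$, so (b) yields $\mathsf V_T\le4\,\spn(h^\star)T+O^*(1)$. Since $O^*(T^{0.48})\le T^{0.49}$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:forget}}

Among the feature vectors choose a basis $\phi(x^1),\phi(x^2),\dots$ of their span with maximal volume (a barycentric spanner \cite{AK08}). By Cramer's rule every feature vector has coefficients in $[-1,1]$ in this basis. So $\nu=\sum_iP(\cdot|x^i)$ is a measure of total mass at most $K$, and $P(\cdot|x)\le\nu$ for all $x$.

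Let $F:\cS\to\R$ satisfy $\Ex F(s_n)^2\le1$, and put $U_t=\Ex[F(s_n)|s_t]=f_t(s_t)$. This is a martingale, and $\Ex[D_tF(s_n)]=\Ex[D_t(U_t-U_{t-1})]$. By duality in $L^2$ it suffices to prove
\[
\sum_{t=0}^{n-1}\Ex\,d_t(s_t)\le81(Kn)^{1/3},\qquad\text{where }d_t(s)=\Ex\big[|U_{t+1}-U_t|\,\big|\,s_t=s\big].
\]

Fix $\epsilon>0$. Let $\mathcal C_t$ be the set of states $s$ that are possible at time $t$ and satisfy $\epsilon<d_t(s)\le2\epsilon$. Let $p_t=\mathbb P(s_t\in\mathcal C_t)$. Partition $\R$ into cells of length $\epsilon/4$.

We first show that $f_t(\mathcal C_t)$ meets few cells. For $s\in\mathcal C_t$, Markov's inequality gives
\[
\nu\{s':|f_{t+1}(s')-f_t(s)|\le4\epsilon\}\ge1/2 .
\]
So if a cell meets $f_t(\mathcal C_t)$, its $4\epsilon$-neighborhood has mass at least $1/2$ under the image of $\nu$ by $f_{t+1}$. Each real number lies in at most $34$ such neighborhoods. Hence at most $68K$ cells meet $f_t(\mathcal C_t)$.

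Next take an independent copy $(s_t',U_t')$ of the process and let $G_t=\Ex|U_t-U_t'|\le2$. Condition on $(s_t,s_t')$ and put $a=|U_t-U_t'|$. By Jensen's inequality,
\[
\Ex\big[|U_{t+1}-U_{t+1}'|\,\big|\,s_t,s_t'\big]\ge\Ex\big[|U_{t+1}-U_t'|\,\big|\,s_t,s_t'\big]\ge\max\{a,\ d_t(s_t)-a\}.
\]
The conditional gain over $a$ is thus always nonnegative. It is at least $\epsilon/2$ if $s_t,s_t'\in\mathcal C_t$ and $U_t,U_t'$ lie in the same cell. By Cauchy--Schwarz, this event has probability at least $p_t^2/(68K)$. So $G_{t+1}-G_t\ge\epsilon p_t^2/(136K)$, and $\sum_tp_t^2\le272K/\epsilon$. Consequently
\[
\sum_t\Ex\big[d_t(s_t)\mathbf 1\{s_t\in\mathcal C_t\}\big]\le2\epsilon\sum_tp_t\le33\sqrt{Kn\epsilon}.
\]

Summing over $\epsilon=\epsilon_0/2,\epsilon_0/4,\dots$, the states with $d_t\le\epsilon_0$ contribute at most $80\sqrt{Kn\epsilon_0}$. The others contribute at most $1/\epsilon_0$, because $\sum_t\Ex\,d_t(s_t)^2\le\sum_t\Ex(U_{t+1}-U_t)^2\le1$. Choose $\epsilon_0=(Kn)^{-1/3}$. \qed

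\subsection{Proof of Lemma~\ref{lem:conc}}

We allow each part failure probability $\delta/16$. Part (h) is immediate. Given $\mathcal P_i$, the label of block $i$ is independent of its trajectory, so we may reveal the label either before or after the block. The class $\mathcal H\cup(\mathcal H-h^\star)$ has a $T^{-2}$-net in the supremum norm of log-cardinality at most $CK\iota\le CE$. Rounding to this net changes the quantities in (a) and (b) by no more than their additive terms.

\paragraph{(a)} Reveal labels first. Fix an epoch $k$, a function $f$ in the net, and a vector $\alpha$ in a $1/2$-net of the unit sphere. Apply \eqref{eq:freed} to $\mathbf 1\{t\in\cT_{k,j}\}\,\alpha^\top M_k^{-1/2}g_t\,\xi_t(f)$, whose coefficient is predictable and at most $1$ in absolute value. A union bound gives
\[
\Big\|\sum_{t\in\cT_{k,j}}g_t\xi_t(f)\Big\|_{M_k^{-1}}\le C\Big(E\sum_{t\in\cT_{k,j}}\Var_t(f)\Big)^{1/2}+CEB .
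\]
Sum over $k<\ell$, using $M_k\preceq M_\ell$ and Cauchy--Schwarz.

\paragraph{(b)} Let $\bar f=\max f-f$, which takes values in $[0,\spn(f)]\subseteq[0,2B]$. Then
\[
\Var_t(f)=-\xi_t(\bar f^2)+\big[\bar f(s_{t+1})^2-\bar f(s_t)^2\big]+\big[\bar f(s_t)^2-(P\bar f(x_t))^2\big].
\]
The first bracket telescopes. The second is at most $2\,\spn(f)(Pf(x_t)-f(s_t))_+$. Since $\Var_t(\bar f^2)\le16B^2\Var_t(f)$, inequality \eqref{eq:freed} and a union bound over the net and over $I$ give $|\sum_{t\in I}\xi_t(\bar f^2)|\le\frac12\sum_{t\in I}\Var_t(f)+CEB^2$. Rearranging proves (b).

\paragraph{(c)} Reveal labels last. Let $a_i\in[0,a]$ be any quantity determined before the label of block $i$ is revealed. Applying \eqref{eq:freed} to $a_i(\mathbf 1\{i\text{ in fold }0\}-\frac1{J+1})$ gives
\[
\sum_ia_i\le2(J+1)\sum_{i\text{ in fold }0}a_i+CJa\iota .
\]
Use this with $a_i=\sum_{t\in i}\omega_t\le1$ and \eqref{eq:design}, and then with $a_i=\sum_{t\in i}b_t\le2nB$. Each heavy step has $\omega_t=\tau$, which bounds their number.

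\paragraph{(d)} Reveal labels last. For a block $i$ of epoch $k$, let $S_i=M_k^{-1/2}\sum_{t\in i}g_t\phi_t^\top M_k^{-1/2}$. Its entries are at most $\tr S_i\le n\tau$ in absolute value, and $\sum_i(\tr S_i)^2=O^*(n\tau)$ by (c). The matrices $(\mathbf 1\{i\in\cB_{k,j}\}-\mathbf 1\{i\in\cB_{k,0}\})S_i$ are martingale differences. By \eqref{eq:freed} applied to each entry, their sum has operator norm $O^*(\sqrt{n\tau})=O^*(T^{-1/24})$. Sum over $k<\ell$, using $M_k\preceq M_\ell$.

\paragraph{(e)} Reveal labels first, and fix $k$ and $j$. Each coordinate of $\mathbf 1\{i\in\cB_{k,j}\}M_k^{-1/2}\bar\Xi_i$ is a martingale difference bounded by $nB$. Lemma~\ref{lem:forget}, applied given $\mathcal P_i$, bounds its conditional variance by $CB^2(Kn)^{2/3}$. There are $T/n$ blocks, so by \eqref{eq:freed} the sum is $O^*(\sqrt{T/n}\,n^{1/3}+n)=O^*(T^{11/24})$. Sum over the coordinates and over $k<\ell$.

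\paragraph{(f)} For a block $i$ of epoch $k$, let $R_i=\sum_{t\in i}\big(y_t^2+\Var_t(h_k-h^\star)\big)g_tg_t^\top$. The conditional mean of $y_t^2$ is at least $\Var_t(h_k)$, and $\Var_t(h^\star)\le2\Var_t(h_k)+2\Var_t(h_k-h^\star)$. Therefore
\[
\Ex[Y_i|\mathcal P_i]\preceq2\,\Ex[\Xi_i\Xi_i^\top|\mathcal P_i]=2\,\Ex\Big[\sum_{t\in i}\Var_t(h^\star)g_tg_t^\top\,\Big|\,\mathcal P_i\Big]\preceq4\,\Ex[R_i|\mathcal P_i].
\]
Labels $j$ and $0$ are equally likely and independent of the block. So
\[
M_k^{-1/2}\big(\mathbf 1\{i\in\cB_{k,j}\}Y_i-4\cdot\mathbf 1\{i\in\cB_{k,0}\}R_i\big)M_k^{-1/2}
\]
has a negative semidefinite mean given $\mathcal P_i$. Its entries are $O^*(n^2)$. By \eqref{eq:freed} applied to each entry, the centered sum over $i$ has operator norm $O^*(n^2\sqrt{T/n})=O^*(T^{7/8})\le T^{0.9}$. Finally use $g_tg_t^\top\preceq M_k$.

\paragraph{(g)} The function $v_\ell$ has the form $\min\{2B,\max_a(|\phi(s,a)^\top e|-\|W\phi(s,a)\|_2)_+\}$, with $\|e\|_2\le2B\sqrt K$ and $W=2\beta_1N_\ell^{1/2}M_\ell^{-1}$. Since $N_\ell\preceq(E\zeta^2+4TB^2)M_\ell$, we have $\|W\|\le T$. The class of all such functions has a $T^{-2}$-net of log-cardinality at most $CK^2\iota$. Each member $v$ satisfies $\Var_t(v)\le2B\,Pv(x_t)$. Reveal labels first. Then \eqref{eq:freed} and a union bound give, for all $v$ in the class and all $\ell$,
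\[
\sum_{t\in\cT_{<\ell,0}}Pv(x_t)\le2\sum_{t\in\cT_{<\ell,0}}v(s_{t+1})+CBK^2\iota .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:coarse}}

Let $(\theta,\rho)\in\cF_k$ and $h=h_{\theta,\rho}$. By \eqref{eq:crude}, $\|\theta-\theta(h)\|_{M_k}\le2\beta_0$. For every light step $t$ with $\ell(t)\le k$, this gives
\begin{equation}\label{eq:light}
|\phi_t^\top(\theta-\theta(h))|\le2\beta_0\,\omega_t .
\end{equation}
In a good epoch $k$ we have $(\theta_k,\rho_k)\in\cF_k$. Use \eqref{eq:light} at light steps and the bound $2B$ at heavy steps. Lemma~\ref{lem:conc}(c) then proves the first claim.

Let $\Delta_t=\rho^\star+h^\star(s_t)-r_t-Ph^\star(x_t)\ge0$ and $\kappa_t=\rho_{\ell(t)}-\rho^\star+\Delta_t$. In good epochs $\kappa_t\ge0$. By \eqref{eq:greedy},
\[
\kappa_t=\phi_t^\top e_{\ell(t)}+\big[Ph_{\ell(t)}(x_t)-h_{\ell(t)}(s_t)\big]+\big[h^\star(s_t)-Ph^\star(x_t)\big].
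\]
Each bracket is a martingale difference from Lemma~\ref{lem:conc}(h), up to sign, plus a term that telescopes within epochs. Hence $\sum_{t<t_\ell}\kappa_t=O^*(\sqrt T)$.

Now let $f=h-h^\star$, with $h$ as above. Since $h(s_t)\ge r_t+\phi_t^\top\theta-\rho$,
\[
Pf(x_t)-f(s_t)\le\rho-\rho^\star+\Delta_t+|\phi_t^\top(\theta-\theta(h))| .
\]
If $t$ is light, $\ell(t)\le k$ and $\rho\le\rho_{\ell(t)}$, the right side is at most $\kappa_t+2\beta_0\omega_t$. At heavy steps the left side is at most $2B$. By Lemma~\ref{lem:conc}(b) and (c), we get $\sum_{t\in I}\Var_t(f)=O^*(\sqrt T)$ for every interval $I\subseteq[1,t_\ell)$ on which $\ell(t)\le k$ and $\rho\le\rho_{\ell(t)}$.

For the second claim, take $(\theta,\rho)=(\theta_k,\rho_k)$, let $I$ be epoch $k$, and sum over $k<\ell$. For the third, take $k=\ell$ and $I=[1,t_\ell)$, and note that $\rho\le\rho_{\ell-1}\le\dots\le\rho_1$. If all epochs are good, the first two arguments apply with $T+1$ in place of $t_\ell$. \qed

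\subsection{Proof of Lemma~\ref{lem:hold}}

A term $\pm\beta q_{k,z}$ with $z=\phi(s_{t+1},a)$ is named by a \emph{letter} $(k,t,a,\pm)$. There are at most $2T^2|\cA|$ letters. A \emph{word} is a finite sequence of letters. Fix $1\le j\le J$ and three words $\mathsf a,\mathsf b,\mathsf c$.

\paragraph{An auxiliary run.}
Run the algorithm with the same labels and the same random numbers for the transitions, but with one change. The loops for $u^{j-1}$ and $u^j$ no longer look at the data. In epoch $k$ they perform the updates named by the letters of $\mathsf a$ and $\mathsf b$, respectively, that have first entry $k$. Letters that name no valid test vector are ignored, and $\mathsf b$ is ignored if $j=J$. Let $u$ be the sum of the terms named by $\mathsf c$ in this run.

Let $\mathcal G$ be generated by the labels and by all states outside the interiors of the blocks of fold $j$. The two modified loops are the only places where the algorithm reads fold $j$. So in the auxiliary run the epochs, the policies, the matrices $M_k$ and $\Gamma_k$, and the sequence $u$ are $\mathcal G$-measurable.

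Given the labels, a path has probability $\prod_tP(s_{t+1}|s_t,\pi_{\ell(t)}(s_t))$. Once the states in $\mathcal G$ are fixed, this product factorizes over the interiors of the blocks of fold $j$. Given $\mathcal G$, these interiors are therefore independent, and each has the law of its policy's chain conditioned on the two endpoints. This is the law that defines $\Ex_i$. Thus the vectors $\Xi_i^\circ$ of fold $j$ are independent and centered given $\mathcal G$.

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$, as one checks by differentiating the logarithms (see \cite{BT08}). So every centered random variable $\eta$ satisfies $\Ex\exp(\eta-\eta^2/2-\Ex\eta^2/2)\le1$. Apply this, given $\mathcal G$, to the variables $u_k^\top\Xi_i^\circ/8$ and multiply:
\[
\Ex\exp\Big(\frac18X_j(u)-\frac1{128}\sum_k\sum_{i\in\cB_{k,j}}u_k^\top Y_iu_k\Big)\le1 .
\]
By Markov's inequality, the auxiliary run satisfies \eqref{eq:hold}, with $|\mathsf a|,|\mathsf b|,|\mathsf c|$ in place of $m_{j-1},m_j,m$, except with probability $e^{-L(|\mathsf a|+|\mathsf b|+|\mathsf c|+1)}$.

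\paragraph{Returning to the real run.}
Since $2T^2|\cA|e^{-L}\le1/8$, these probabilities sum over all $j$ and all words to at most $Je^{-L}(8/7)^3\le\delta/2$. Suppose that none of the failures occurs. Given $\ell$, $j$ and $u$, let $\mathsf a$ and $\mathsf b$ list the real updates of $u^{j-1}$ and $u^j$ in epochs $1,\dots,\ell$, and let $\mathsf c$ name $u$. By induction on time, this auxiliary run coincides with the real run up to step $t_\ell$. Both sides of \eqref{eq:hold} are determined by then, because $u_k=0$ for $k\ge\ell$. So \eqref{eq:hold} holds in the real run. \qed

\subsection{Proof of Lemma~\ref{lem:sharp}}

There is nothing to prove for $\ell=1$, so let $\ell\ge2$. For each $k\le\ell$, the epochs before $k$ are good. So Lemma~\ref{lem:coarse} applies to $k$, and $\cF_k$ contains $(\theta^\star,\rho^\star)$. In particular $h_k^{\sf ref}$ comes from a member of $\cF_k$.

\paragraph{Step 1: the estimation error is given by $X_j$.}
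Let $2\le k\le\ell$, and let $h=h_{\theta,\rho}$ with $(\theta,\rho)\in\cF_k$. Write
\[
Z_{k,j}(h)=\sum_{i\in\cB_{<k,j}}\Xi_i^\circ+\sum_{i\in\cB_{<k,j}}\bar\Xi_i+Z_{k,j}(h-h^\star).
\]
In the norm $\|\cdot\|_{M_k^{-1}}$, the second term is $O^*(T^{11/24})$ by Lemma~\ref{lem:conc}(e). The third is $O^*(T^{1/4})$ by Lemmas~\ref{lem:conc}(a) and~\ref{lem:coarse}. The whole vector is $O^*(\sqrt T)$ by Lemma~\ref{lem:conc}(a). So by Lemma~\ref{lem:conc}(d), replacing $M_{k,j}$ with $M_k$ in \eqref{eq:ls} costs $O^*(T^{1/2-1/24})$. Altogether,
\[
\Big\|M_k\big(\widehat\theta_{k,j}(h)-\theta(h)\big)-\sum_{i\in\cB_{<k,j}}\Xi_i^\circ\Big\|_{M_k^{-1}}=O^*(T^{11/24})\le\zeta/2 .
\]
Since $N_k\succeq\zeta^2M_{k-1}\succeq\zeta^2M_k/3$, we have $\sigma_k(z)\ge\frac\zeta2\|z\|_{M_k^{-1}}$. Hence, for all $z\in\cZ_k$ and $0\le j\le J$,
\begin{equation}\label{eq:linearize}
\left|\frac{z^\top(\widehat\theta_{k,j}(h)-\theta(h))}{\sigma_k(z)}-X_j(q_{k,z})\right|\le1 .
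\end{equation}

\paragraph{Step 2: an upper bound on overfitting.}
Lemmas~\ref{lem:conc}(f) and~\ref{lem:coarse}, together with $\zeta^2=T^{0.96}$, give $\sum_{i\in\cB_{k,j}}Y_i\preceq4\Gamma_k$ for all $k<\ell$ and all $j$. Let $u$, $m$ and $m_j$ be as in Lemma~\ref{lem:hold}. Applying that lemma to $u$ and to $-u$ gives, for $1\le j\le J$,
\begin{equation}\label{eq:overfit}
|X_j(u)|\le\tfrac14\|u\|^2+8L(m_{j-1}+m_j+m+1).
\end{equation}
For fold $0$, Cauchy--Schwarz gives $|X_0(u)|\le2\sqrt T\|u\|\le\frac14\|u\|^2+4T$. So \eqref{eq:overfit} also holds for $j=0$ if we set $m_{-1}=T$.

\paragraph{Step 3: every update certifies overfitting.}
For $0\le j<J$ define $\Phi_j(u)=X_{j+1}(u)-X_j(u)-\frac12\|u\|^2$. Consider an update $u\leftarrow u+\beta\varsigma q$ of $u^j$, with sign $\varsigma$ and $q=q_{k,z}$. It occurs only when $\varsigma D_j(z)>2\beta$. By \eqref{eq:linearize} with $h=h_k^{\sf ref}$,
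\[
\varsigma\big(X_{j+1}(q)-X_j(q)-\langle q,u\rangle\big)\ge2\beta-2\ge\tfrac32\beta .
\]
Since $\|q\|=1$, the update raises $\Phi_j$ by at least $\frac32\beta^2-\frac12\beta^2=100L$. After step 2 of epoch $\ell$ we therefore have $\Phi_j(u^j)\ge100L\,m_j$.

\paragraph{Step 4: the last fold is never disclosed.}
The sequence $u^j$ is a sum of $m_j$ terms. Applying \eqref{eq:overfit} to folds $j$ and $j+1$ gives
\[
100L\,m_j\le\Phi_j(u^j)\le8L(m_{j-1}+4m_j+m_{j+1}+2).
\]
Hence $8m_j\le m_{j-1}+m_{j+1}+2$ for $0\le j<J$.

We claim that $m_j\le m_{j-1}/4+1/2$ for $0\le j\le J$. This holds for $j=J$, because $m_J=0$. If it holds for $j+1$, then $8m_j\le m_{j-1}+m_j/4+5/2$, which implies it for $j$. Iterating the claim gives $m_{J-1}\le4^{-J}T+2/3<1$. So $m_{J-1}=0$.

Now apply \eqref{eq:overfit} with $j=J$ and $u=\beta q_{\ell,z}$. For every $z\in\cZ_\ell$,
\[
|X_J(q_{\ell,z})|\le\beta/4+16L/\beta\le\beta/2 .
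\]

\paragraph{Step 5: telescoping over the folds.}
Fix $z\in\cZ_\ell$ and write $q=q_{\ell,z}$. When step 2 ends, $|D_j(z)|\le2\beta$ for all $j$, and $z^\top c_\ell/\sigma_\ell(z)=\sum_j\langle q,u^j\rangle$. Sum over $j$, and apply \eqref{eq:linearize} to $h_\ell^{\sf ref}$ in folds $0$ and $J$. This gives
\[
\left|\frac{z^\top c_\ell}{\sigma_\ell(z)}-\big(X_J(q)-X_0(q)\big)\right|\le2J\beta+2 .
\]
Adding \eqref{eq:linearize} for the given $h$ in fold $0$ cancels $X_0(q)$:
\[
\frac{|z^\top(\widehat\theta_{\ell,0}(h)+c_\ell-\theta(h))|}{\sigma_\ell(z)}\le|X_J(q)|+2J\beta+3\le\beta_1 .
\]
This proves the lemma. \qed

\section{Discounted MDPs (Proof of Corollary~\ref{cor:disc})}

Let $P'=\gamma P+(1-\gamma)\mu$. For a deterministic stationary policy $\pi$, the discounted Bellman equation can be written as
\[
r(s,\pi(s))-(1-\gamma)V^\pi(\mu)=V^\pi(s)-P'V^\pi(s,\pi(s)).
\]
Apply this at step $t$ with $\pi=\pi_{\ell(t)}$, take expectations, and telescope within each of the at most $E$ epochs. We obtain
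\[
(1-\gamma)\,T\;\Ex\big[V^\star(\mu)-V^{\widehat\pi}(\mu)\big]\le\Ex\,\Reg(T)+\frac{E}{1-\gamma}.
\]
By Theorem~\ref{thm:main} with $\delta=1/T$, and the lower bound on $T$, the right side is at most $C\sqrt{KTL\iota^5/(1-\gamma)}$. Dividing by $(1-\gamma)T$ finishes the proof. \qed

\end{document}
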